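\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}

\title{The Sharp Threshold for Oracle Estimation of Markov Chains\\ with Equal Transition Probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Gao, Chen and Shi proposed an adaptive lasso that detects equal entries of a transition matrix, and stated its oracle properties for a fixed matrix with positive entries. We determine when such properties are attainable as the number $m$ of states grows. Suppose that every state is visited at least $n=m^{\beta+o(1)}$ times, and that the square roots of distinct probabilities, zero included, differ by at least $\delta$. The minimax threshold for recovering all equalities is $n\delta^2=\Psi(\beta)\log m$, where $\Psi(\beta)$ equals $1+2\beta$, $2+\beta$, $4(1+\beta)/3$ and $8$ on $(0,1]$, $[1,2]$, $[2,5]$ and $[5,\infty)$. A polynomial-time estimator attains it without knowing $\delta$ or the number of distinct values, by using the row sums as parity checks. Its finite-sample error bound requires neither positivity nor mixing. If the visit counts concentrate, its linear contrasts are asymptotically normal with the oracle variance, down to the threshold. We also give a chain on which it needs $O(m^2\log m)$ observations, while the adaptive lasso with exponent one needs at least order $m^4$.
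\end{abstract}

\section{Introduction}
The transition matrix of a Markov chain is usually estimated by maximum likelihood, and a given equality between its entries can be tested by a likelihood ratio \cite{AG,Bil}. If the equalities are unknown, one has to choose among all partitions of $m^2$ entries. Zhou, Gao, Chen and Shi \cite{ZGCS} addressed this problem with McALasso, which applies the adaptive lasso \cite{Zou} to all pairwise differences. Their main theorem asserts the oracle properties of Fan and Li \cite{FL}: consistent selection and asymptotic normality. It concerns one fixed positive matrix. It does not say how long a trajectory is needed when $m$ is large or when distinct probabilities are close.

Related grouping problems have been studied in regression. Bondell and Reich \cite{BR} penalized all pairwise differences, and Ke, Fan and Wu \cite{KFW} built the penalty from a preliminary segmentation. Stokell, Shah and Tibshirani \cite{SST}, Wang et al.\ \cite{WWZZS} and Behdin et al.\ \cite{BBRM} proved exact recovery by nonconvex or combinatorial fusion, in several settings at a separation that is optimal up to constants. For Markov chains, Majumder, Lahiri and Martin \cite{MLM} merged entire rows by convex clustering on a fixed state space. Huang and Li \cite{HL} bounded the error of the unrestricted estimator in terms of a spectral gap. We know of no earlier threshold for equalities between individual transition probabilities.

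This paper finds that threshold, including its constant, and extends the oracle properties to it. Stochasticity affects the answer in two ways. It limits the number of separated values that a matrix can contain. It also exposes errors, because moving one entry to a wrong class changes the sum of its row. The second observation is the principle of Wagner's decoding rule for a single parity check \cite{SB}. Here the values being summed are unknown, and we replace the numerical check by an exact linear relation between integer vectors.

Section~\ref{sec:mle} gives two likelihood inequalities. Section~\ref{sec:reg} shows why the weights of McALasso must be changed, defines new weights and states the main results. Section~\ref{sec:ex} evaluates the limiting variance in an example. All proofs are in the Appendix.

\section{Estimation of the Transition Matrix}\label{sec:mle}
\subsection{Maximum Likelihood Estimation}
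We observe a Markov chain $X_0,\dots,X_N$ on $\{1,\dots,m\}$, $m\ge2$, with transition matrix $P=(p_{ij})$. A pair $a=(i,j)$ is called a \emph{cell}. Let $n_a=n_{ij}$ be the number of transitions from $i$ to $j$, and put
\[
n_{(a)}=n_{i\cdot}=\sum_j n_{ij},\qquad n_{\min}=\min_i n_{i\cdot},\qquad \hat p_a=n_a/n_{(a)}.
\]
Then $\hat P=(\hat p_a)$ is the maximum likelihood estimator (MLE). Unvisited rows are defined arbitrarily.

\subsection{Likelihood Ratios}
For $x,y\ge0$ let $D(x,y)=x\log(x/y)-x+y$, with $D(0,y)=y$ and $D(x,0)=\infty$ for $x>0$. We measure the error in a cell by $E_a=D(\hat p_a,p_a)$. The pooled estimate of a set $S$ of cells is $\bar p_S=\sum_{a\in S}n_a/\sum_{a\in S}n_{(a)}$.

\begin{lemma}\label{lem:hel}
For all $x,y,z\ge0$, $\;D(x,y)+D(x,z)\ge(\sqrt y-\sqrt z)^2$.
\end{lemma}

\begin{lemma}\label{lem:dev}
For every $P$, every initial law, $n>0$ and $x\ge1$:
\begin{enumerate}
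\item[(a)] if $p_a=v$ for all $a\in S$, then $\PP\{n_{\min}\ge n,\ n|S|D(\bar p_S,v)\ge x\}\le2e^{-x}$;
\item[(b)] if $a\ne b$, then $\PP\{n_{\min}\ge n,\ n(E_a+E_b)\ge x\}\le30xe^{-x}$.
\end{enumerate}
\end{lemma}

The first lemma is the Bhattacharyya bound for Poisson laws. A related divergence governs exact recovery in block models \cite{AS}. The second adapts supermartingale arguments from the bandit literature \cite{GC,MCP}.

\section{Regularization Methods}\label{sec:reg}
\subsection{Objective}
Let $v_1<\dots<v_K$ be the distinct positive entries of $P$, and put $v_0=0$. The \emph{pattern} $\cC$ of $P$ is the partition of the cells into the classes $C_k=\{a:p_a=v_k\}$, with the possibly empty zero class $C_0$ distinguished. Let $s$ be the largest number of positive entries in a row. For $k\ge1$ let $A_{ik}$ be the number of cells of $C_k$ in row $i$. With $v=(v_1,\dots,v_K)^\top$, the row constraints read $Av=\mathbf 1$.

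\begin{definition}
The matrix $P$ is \emph{$\delta$-separated} if $\sqrt{v_k}-\sqrt{v_{k-1}}\ge\delta$ for $1\le k\le K$. The \emph{oracle estimator} $\hat P^{\rm or}$ maximizes the likelihood over the stochastic matrices that are constant on each $C_k$ and vanish on $C_0$.
\end{definition}

Our objective is to recover $\cC$ and $\hat P^{\rm or}$ with $\delta$ as small as possible. Separation gives $v_k\ge k^2\delta^2$. Hence $s\delta^2\le1$, $K^2\delta^2\le1$ and $K^3\delta^2/3\le\sum_kv_k\le m$. If $n\delta^2\ge4$, it follows that
\begin{equation}\label{eq:pack}
s\le s_n:=\min(m,n),\qquad K\le K_n:=\min\{m^2,n^{1/2},(mn)^{1/3}\}.
\end{equation}

\subsection{Adaptive Lasso}
McALasso \cite{ZGCS} minimizes, over stochastic matrices $Q=(q_a)$,
\begin{equation}\label{eq:pen}
-\sum_an_a\log q_a+\lambda\sum_{\{a,b\}}w_{ab}|q_a-q_b|,
\end{equation}
with $w_{ab}=|\hat p_a-\hat p_b|^{-\gamma}$. An infinite weight is read as a constraint. When $m$ is large, the combined attraction of a large class can absorb a small class before the small class has fused.

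\begin{proposition}\label{prop:fail}
Fix $\gamma>0$ and let $m\to\infty$. Let the first row of $P$ be $(3,3,1,1,2,\dots,2)/(2m)$, and let the other rows be uniform. If $m^2\log m\ll N\ll m^{2+4/(1+\gamma)}$, then with probability tending to one there is no $\lambda\ge0$ for which McALasso has the pattern of $P$.
\end{proposition}

\subsection{Row-Checked Weights}\label{sec:alg}
We therefore construct the weights from an estimated pattern $\hat\cC$. The construction takes two numbers $n,\delta>0$ with $t:=n\delta^2\ge4$. Section~\ref{sec:tune} chooses them from the data. Put
\[
L=\lceil t^2\rceil,\qquad \tau=\delta^2(1-1/t)^2 .
\]
The cells are read in lexicographic order, starting with only an empty zero class. The first $L$ cells of a nonzero class (all its cells, if there are fewer) are its \emph{leaders}. A nonzero class is \emph{mature} once it has $L$ cells, and the zero class is always mature. For a mature nonzero class $C$ with set of leaders $S$, let
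\[
I_C=\{y\ge0:D(\bar p_S,y)\le\delta^2/(2L)\}.
\]
For the zero class let $I_C=\{0\}$. Define
\[
D_C(b)=\inf_{y\in I_C}D(\hat p_b,y),\qquad J(a,b)=\min_{y\ge0}\{D(\hat p_a,y)+D(\hat p_b,y)\}.
\]
The \emph{count vector} of a row lists how many of its cells lie in each nonzero class. For $i=1,\dots,m$, process row $i$ as follows.

\begin{description}
\item[Step 1.] Assign each cell $b$ of the row provisionally to a mature class that minimizes $D_C(b)$. The candidates are this assignment and those obtained from it by moving one cell to another mature class. Accept a candidate $b\mapsto C(b)$ if
\begin{enumerate}
\item[(i)] $D_{C(b)}(b)+D_{C(b')}(b')<\tau$ for all distinct $b,b'$ in the row, and
\item[(ii)] its count vector is an affine combination of the count vectors of rows $1,\dots,i-1$.
\end{enumerate}
If some candidate is accepted, adopt one such candidate and go to the next row.
\item[Step 2.] Otherwise take the cells $b$ of the row one at a time. Put $b$ in a mature class with $D_C(b)<\tau/2$, if there is one. If not, put it in an immature class whose first cell $a$ has $J(a,b)<\delta^2/4$. If there is no such class either, let $b$ start a new class.
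\end{description}

Call the resulting pattern $\hat\cC$. Our estimator $\tilde P$ minimizes \eqref{eq:pen} with $w_{ab}=\infty$ within the classes of $\hat\cC$, with $w_{ab}=0$ between classes, and with $q_a=0$ on the zero class. The value of $\lambda>0$ is then irrelevant. If the program has no unique solution, put $\tilde P=\hat P$. There are $O(m^3)$ candidates in each row. The computation thus consists of polynomially many scalar root findings and rank tests, followed by one convex program.

\begin{theorem}[Finite-sample oracle property]\label{thm:finite}
Let $P$ be any $\delta$-separated stochastic matrix, and let $t=n\delta^2\ge4$. For every $N$ and every initial law,
\begin{equation}\label{eq:bound}
\PP\bigl\{n_{\min}\ge n,\ (\hat\cC,\tilde P)\ne(\cC,\hat P^{\rm or})\bigr\}
\le25t^3\bigl\{ms^2e^{-t}+\min(m,K)\,s\,e^{-t/2}+Ke^{-t/4}\bigr\}.
\end{equation}
In particular, the bound is at most $75t^3e^{-(t-T)/4}$ if $t\ge T$, where
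\[
T=T(m,s,K)=\max\bigl\{\log(ms^2),\ 2\log(\min(m,K)s),\ 4\log K\bigr\}.
\]
\end{theorem}

The procedure does not use $s$ or $K$. In Proposition~\ref{prop:fail} we may take $\delta=0.2/\sqrt m$ and $n=N/(4m)$, so $\tilde P$ succeeds there with $N=O(m^2\log m)$.

\begin{theorem}[Oracle properties in growing dimension]\label{thm:clt}
Consider a sequence of problems as in Theorem~\ref{thm:finite} in which the right side of \eqref{eq:bound} tends to zero and $\PP(n_{\min}\ge n)\to1$. Suppose that, for some deterministic $\nu_i\ge n$,
\begin{equation}\label{eq:visits}
\sqrt K\max_i|n_{i\cdot}/\nu_i-1|\to_p0 .
\end{equation}
Let $W=\operatorname{diag}(v_k/\sum_i\nu_iA_{ik})$ and $V=W-WA^\top(AWA^\top)^+AW$, where $+$ denotes the pseudoinverse.
\begin{itemize}
\item \textbf{Asymptotic normality:} let $\tilde v_k$ be the value of $\tilde P$ at the first cell of $C_k$. For all deterministic $c\in\mathbb R^K$ with $c^\top Vc>0$,
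\[
c^\top(\tilde v-v)/\sqrt{c^\top Vc}\to_d\mathcal N(0,1).
\]
\item \textbf{Selection consistency:} with probability tending to one, the pattern of $\tilde P$ is $\cC$.
\end{itemize}
\end{theorem}

\begin{remark}
The matrix $V$ has the classical form for a restricted MLE \cite{AiS}. The content of Theorem~\ref{thm:clt} is that separation makes any further restriction on the dimension unnecessary. Condition \eqref{eq:visits} holds with $\nu_i=N\pi_i$ for every fixed irreducible chain with stationary law $\pi$. For a stationary chain with pseudo spectral gap $\gamma_{\rm ps}\ge1/N$, Paulin's Bernstein inequality \cite{Pau} gives
$\PP\{|n_{i\cdot}/(N\pi_i)-1|\ge x\}\le2\exp(-c_0x^2\gamma_{\rm ps}N\pi_i)$ for $0<x\le1$, with $c_0>0$ absolute. Since $K\le\sqrt n$, condition \eqref{eq:visits} then holds if $n\le N\min_i\pi_i$ and $\gamma_{\rm ps}\sqrt n\gg\log m$.
\end{remark}

The three terms in \eqref{eq:bound} correspond to two errors in one row, one error in a row that cannot be checked, and confusion of an equal pair with an unequal pair. Each exponent is necessary. In the next theorem $s$ and $K$ are upper bounds. Let $\mathcal P$ consist of the $\delta$-separated matrices with at most $s$ positive entries per row and at most $K$ distinct positive values, for which $\PP(n_{\min}\ge n)\ge1-1/m$ when $X_0=1$.

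\begin{theorem}[Sharp threshold]\label{thm:sharp}
Let $m\to\infty$, and let $(\log n,\log s,\log K)/\log m\to(\beta,\sigma,\kappa)$, where
\[
0<\beta\le\infty,\qquad0<\sigma\le\min(1,\beta),\qquad0<\kappa\le\min\{1+\sigma,\ \beta/2,\ (1+\beta)/3\}.
\]
Put $\psi=\max\{1+2\sigma,\ 2\sigma+2\min(1,\kappa),\ 4\kappa\}$ and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $n\delta^2\ge(1+\varepsilon)\psi\log m$, then $\sup_{\mathcal P}\PP\{(\hat\cC,\tilde P)\ne(\cC,\hat P^{\rm or})\}\to0$, for any $N$.
\item[(b)] If $n\delta^2\le(1-\varepsilon)\psi\log m$ and $N=\lceil(1+4/\log m)mn\rceil$, then every estimator $\check\cC$ satisfies $\sup_{\mathcal P}\PP(\check\cC\ne\cC)\to1$. When $s=m$ and $\beta>1$, this remains true with the supremum restricted to strictly positive matrices.
\end{enumerate}
\end{theorem}

The upper limits on $\sigma$ and $\kappa$ lose nothing, by \eqref{eq:pack} and $K\le ms$. Taking $s=s_n$ and $K=K_n$ gives the threshold without structural assumptions.

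\begin{corollary}\label{cor}
With no restriction on $s$ and $K$, Theorem~\ref{thm:sharp} holds with $\psi$ replaced by
\[
\Psi(\beta)=\begin{cases}1+2\beta,&0<\beta\le1,\\ 2+\beta,&1\le\beta\le2,\\ 4(1+\beta)/3,&2\le\beta\le5,\\ 8,&5\le\beta\le\infty.\end{cases}
\]
\end{corollary}

\subsection{Selection of the Tuning Parameters}\label{sec:tune}
For $x\ge e$ put $T_x=T(m,s_x,K_x)$ and $t_x=T_x+24\log(T_x+\log x)$. Let $\hat n$ be the largest of the numbers $e^{\sqrt j}$, $j=1,2,\dots$, that does not exceed $n_{\min}$. Run the procedure with $\hat n$ and $\hat\delta=(t_{\hat n}/\hat n)^{1/2}$. If $n_{\min}<e$, return $\hat P$ and its pattern.

\begin{theorem}\label{thm:tune}
Suppose that $n\to\infty$, $\PP(n_{\min}\ge n)\to1$, and $P$ is $\delta$-separated with $n\delta^2\ge(1+\varepsilon)t_n$ for a fixed $\varepsilon>0$. Then the data-driven procedure returns $(\cC,\hat P^{\rm or})$ with probability tending to one. If \eqref{eq:visits} holds for some $\nu_i\ge n$, it also has both properties in Theorem~\ref{thm:clt}.
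\end{theorem}

For $0<\beta<\infty$ we have $t_n\sim\Psi(\beta)\log m$, so the threshold of Corollary~\ref{cor} is attained adaptively. For fixed $m$ we have $t_n\sim24\log\log n$. The theorem therefore covers every fixed irreducible chain, which includes the setting of \cite{ZGCS}.

\section{A Numerical Example}\label{sec:ex}
The theorem of \cite{ZGCS} gives the covariance $\Sigma$ of the unrestricted MLE as the limiting covariance. Read entrywise, this needs correction when there are ties. A selection-consistent estimator makes the difference of two tied entries exactly zero with probability tending to one, whereas $\Sigma$ gives that difference positive variance.

The gain over $\Sigma$ can be large. The simulation matrix of \cite{ZGCS} is
\[
P=\begin{pmatrix}0.4&0.2&0.4\\0.5&0.3&0.2\\0.4&0.34&0.26\end{pmatrix},\qquad\pi\approx(0.4269,\,0.2694,\,0.3036).
\]
Its pattern imposes $p_{11}=p_{13}=p_{31}=x$ and $p_{12}=p_{23}=1-2x$. The limiting variance of $\sqrt N(\tilde p_{11}-p_{11})$ is $(25\pi_1+25\pi_2+\pi_3/0.24)^{-1}\approx0.054$. For the MLE it is $0.24/\pi_1\approx0.562$.

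\section{Conclusion}
We have located the minimax threshold for recovering equal transition probabilities. Above it, a polynomial-time estimator coincides with the oracle MLE with probability tending to one. Below it, no procedure recovers the pattern uniformly. Sharpness refers to the worst case and to the leading constant as $m\to\infty$. We have not optimized $L$ or the factor $25t^3$, and we have not studied small-sample performance.

\appendix
\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:hel}}
If $yz>0$, the left side equals $2D(x,\sqrt{yz})+(\sqrt y-\sqrt z)^2$, and $D\ge0$. If $yz=0$, the left side is infinite for $x>0$ and equals the right side for $x=0$.\qed

\subsection*{Proof of Lemma~\ref{lem:dev}}
A cell with $p_a=0$ in a visited row has $E_a=0$ almost surely, so we may assume that all cells involved are positive. For numbers $y_a\ge0$ put
\[
Z=\prod_{a\in S}(y_a/p_a)^{n_a}\exp\{-n_{(a)}(y_a-p_a)\},\qquad 0^0=1.
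\]
This is a product of one factor for each transition. Given the past, the factor for a transition out of $i$ has mean $(1+u)e^{-u}\le1$, where $u$ is the sum of $y_a-p_a$ over the cells of $S$ in row $i$. Hence $\EE Z\le1$.

(a) The function $D(\cdot,v)$ is continuous, and monotone on each side of $v$. Fix a side, and choose $y$ on it with $n|S|D(y,v)=x$. If no such $y$ exists, that side contributes nothing. Take all $y_a=y$. If $n_{\min}\ge n$ and $\bar p_S$ lies at or beyond $y$, then
\[
\log Z=\Bigl(\sum_{a\in S}n_{(a)}\Bigr)\{\bar p_S\log(y/v)-y+v\}\ge n|S|D(y,v)=x.
\]
Apply Markov's inequality on each side.

(b) We may assume $x>2$. Put $q=\lceil x-2\rceil$. On the event in question there are integers $0\le k_a\le nE_a$ and $0\le k_b\le nE_b$ with sum $q$. There are $4(q+1)\le4x$ choices of these integers and of the sides on which $\hat p_a$ and $\hat p_b$ lie. For each possible choice, take $y_a,y_b$ on those sides with $nD(y_a,p_a)=k_a$ and $nD(y_b,p_b)=k_b$. As in (a), the corresponding event implies $\log Z\ge q$. The total probability is at most $4xe^{2-x}\le30xe^{-x}$.\qed

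\subsection*{Proof of Proposition~\ref{prop:fail}}
All entries are at least $1/(2m)$, so binomial domination gives $n_{\min}\ge N/(4m)$ with probability tending to one. Lemma~\ref{lem:hel} with $z=x$ gives $E_a\ge(\sqrt{\hat p_a}-\sqrt{p_a})^2$. Lemma~\ref{lem:dev}(a) with $x=3\log m$ then yields $m\max_a|\hat p_a-p_a|\to_p0$. We work on the event that this quantity is below $1/10$.

State 1 is entered with probability $1/m$ from every other state, so $n_{1\cdot}=(1+o_p(1))N/m$. Label the cells $(1,1),(1,2)$ as $a,b$ with $n_a\ge n_b$. The martingale $n_{11}-n_{12}$ has bounded increments and predictable variance $3n_{1\cdot}/m$. By the martingale central limit theorem,
\begin{equation}\label{eq:gap}
m(n_a-n_b)/\sqrt{3N}\to_d|\mathcal N(0,1)|.
\end{equation}
In particular, we may assume $n_a>n_b$.

Suppose that a minimizer $Q$ has the true pattern. It equals $1/m+x$ at $a,b$, equals $1/m-x$ at $(1,3),(1,4)$, and equals $1/m$ elsewhere, with $0<|x|<1/m$. Changing the sign of $x$ preserves the penalty, and the likelihood prefers the positive sign. Thus $x>0$.

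Move an infinitesimal mass from $b$ to $a$. Every other cell $c$ has $q_c<q_a$ and $w_{ac}\le w_{bc}$, so optimality requires
\[
2\lambda w_{ab}\ge(n_a-n_b)/q_a\ge m(n_a-n_b)/2 .
\]
Next decrease $x$. The negative log-likelihood increases at rate at most $m(n_a+n_b)\le4n_{1\cdot}$. The penalty decreases at rate at least $\lambda(m^2-4)m^\gamma$. Hence $\lambda(m^2-4)m^\gamma\le4n_{1\cdot}$. Since $w_{ab}=\{n_{1\cdot}/(n_a-n_b)\}^\gamma$, eliminating $\lambda$ gives
\[
\{m(n_a-n_b)/n_{1\cdot}\}^{1+\gamma}\le16/(m^2-4).
\]
By \eqref{eq:gap}, the probability of this event tends to zero when $m/\sqrt N\gg m^{-2/(1+\gamma)}$.\qed

\subsection*{Proof of Theorem~\ref{thm:finite}}
Call row $i$ \emph{exceptional} if it contains a leader of a true nonzero class, or if the row $A_i$ of $A$ is outside the linear span of $A_1,\dots,A_{i-1}$. The set of exceptional rows is deterministic. Its size is at most $\min\{m,KL+K\}\le(L+1)\min(m,K)$.

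\medskip\noindent\emph{The good event.} Consider the following conditions.
\begin{enumerate}
\item[(G1)] $E_a+E_b<\tau$ for all distinct cells $a,b$ in the same row.
\item[(G2)] $E_a<\tau/2$ for every cell in an exceptional row.
\item[(G3)] $\sum_{c\in\{a,b\}}E_c<\delta^2/4$ whenever $a$ is the first cell of $C_k$ and $b$ is a leader of $C_l$, with $k,l\ge1$ and $|k-l|\le1$. The case $a=b$ is included.
\item[(G4)] $D(\bar p_S,v_k)<\delta^2/(2L)$ whenever $k\ge1$, $|C_k|\ge L$ and $S$ is the set of leaders of $C_k$.
\end{enumerate}
Only positive cells contribute errors, and $t-2\le n\tau\le t$. By Lemma~\ref{lem:dev}, the probabilities that $n_{\min}\ge n$ and the respective condition fails are at most
\[
30t\,ms^2e^{2-t},\qquad2(L+1)\min(m,K)s\,e^{1-t/2},\qquad3KL\cdot30(t/4)e^{-t/4},\qquad2Ke^{-t/2}.
\]
Since $t\ge4$ and $L\le17t^2/16$, their sum is at most the right side of \eqref{eq:bound}. From now on assume (G1)--(G4). We show by induction that every decision is correct.

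\medskip\noindent\emph{Mature classes.} Suppose that all decisions so far are correct. Let $C$ be a mature class with true value $v_C$. By (G4), $v_C\in I_C$. By (G4) and Lemma~\ref{lem:hel}, each $y\in I_C$ satisfies $|\sqrt y-\sqrt{v_C}|\le\delta/\sqrt L\le\delta/t$. Both facts are trivial for the zero class. Applying Lemma~\ref{lem:hel} again gives, for each cell $b$,
\begin{equation}\label{eq:key}
D_C(b)\le E_b\quad\text{if }p_b=v_C,\qquad\qquad D_C(b)+E_b\ge\tau\quad\text{if }p_b\ne v_C .
\end{equation}

\noindent\emph{An accepted candidate is correct.} If it misclassified two cells $b,b'$, then \eqref{eq:key} would give
\[
D_{C(b)}(b)+D_{C(b')}(b')+E_b+E_{b'}\ge2\tau,
\]
contrary to (i) and (G1). So it misclassifies at most one cell. Every earlier count vector has inner product 1 with the vector of true class values. By (ii), so does the count vector of the candidate. Thus $\sum_bv_{C(b)}=1=\sum_bp_b$, where the sums run over the row. This excludes exactly one misclassified cell.

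\medskip\noindent\emph{Step 1 succeeds in a nonexceptional row.} Such a row contains no leaders, so the classes of all its cells are already mature. By (G1), at most one of its cells has $E_b\ge\tau/2$. For every other cell, \eqref{eq:key} shows that the true class is the unique minimizer of $D_C(b)$. The true assignment is therefore a candidate. It satisfies (i) by \eqref{eq:key} and (G1). Moreover, $A_i=\sum_{j<i}\alpha_jA_j$ for some $\alpha_j$. Multiplying by $v$ gives $\sum_j\alpha_j=1$, which proves (ii).

\medskip\noindent\emph{Step 2 is correct.} This step is reached only in exceptional rows, where $E_b<\tau/2$. By \eqref{eq:key}, a mature class has $D_C(b)<\tau/2$ if and only if it is the true class of $b$.

Suppose that the true class of $b$ is not mature. Then $b$ is a leader. Let $a$ be the first cell of an immature class. If $p_a=p_b$, then $J(a,b)\le E_a+E_b<\delta^2/4$ by (G3). If $p_a\ne p_b$, Lemma~\ref{lem:hel} gives
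\[
J(a,b)+E_a+E_b\ge\min_y\{(\sqrt y-\sqrt{p_a})^2+(\sqrt y-\sqrt{p_b})^2\}=\tfrac12(\sqrt{p_a}-\sqrt{p_b})^2 .
\]
For adjacent true classes, the right side is at least $\delta^2/2$ and $E_a+E_b<\delta^2/4$. For nonadjacent classes, it is at least $2\delta^2$ and $E_a+E_b<\delta^2/2$. In both cases $J(a,b)>\delta^2/4$. So $b$ joins its true class if that class has appeared, and starts a new class otherwise.

We conclude that $\hat\cC=\cC$. For $k\ge1$, the first cell $a$ of $C_k$ has $E_a<\delta^2/4<D(0,v_k)$, so $n_a>0$. The restricted log-likelihood is therefore strictly concave in the class values, and its unique maximizer is $\tilde P=\hat P^{\rm or}$.\qed

\subsection*{Proof of Theorem~\ref{thm:clt}}
By Theorem~\ref{thm:finite} we may replace $\tilde P$ by $\hat P^{\rm or}$. The hypothesis gives $Ke^{-t/4}\to0$, so $t\to\infty$. Put
\[
\mu_k=v_k\sum_i\nu_iA_{ik},\qquad N_k=\sum_{a\in C_k}n_a,\qquad b_k=\frac{v_k}{\mu_k}\sum_in_{i\cdot}A_{ik},\qquad z_k=\frac{N_k-b_k\mu_k}{\sqrt{\mu_k}} .
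\]
Then $\rho:=\max_k|b_k-1|=o_p(K^{-1/2})$. Separation gives $\mu_k\ge k^2t$, and hence
\begin{equation}\label{eq:sum}
\sum_k1/\mu_k\le2/t\to0,
\end{equation}
however large $K$ is. Let $B=W^{1/2}=\operatorname{diag}(v_k/\sqrt{\mu_k})$, and let $\Pi$ be the orthogonal projection onto $\mathcal U=\ker(AB)$. Then $V=B\Pi B$. Put $g=\Pi z$.

\medskip\noindent\emph{Martingale bounds.} For deterministic $\alpha$ with $\|\alpha\|\le1$, define $f=\alpha_k/\sqrt{\mu_k}$ on $C_k$ and $f=0$ on $C_0$. Then
\[
\alpha^\top z=\sum_{l=1}^N\{f(X_{l-1},X_l)-(AB\alpha)_{X_{l-1}}\}
\]
is a martingale sum. Its increments are bounded by $2/\sqrt t$, and its predictable variance is at most $\sum_kb_k\alpha_k^2$. If $\alpha\in\mathcal U$, the increments are bounded by $1/\sqrt t$ and the predictable variance equals $\sum_kb_k\alpha_k^2$.

Freedman's inequality \cite{Fre} states that a mean-zero martingale $M$ with increments bounded by $R$ satisfies
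\[
\PP(|M|\ge x,\ \langle M\rangle\le w)\le2\exp\{-x^2/(2w+2Rx/3)\}.
\]
Let $\Omega=\{\rho\le0.1\}$. It follows that $\EE[(g_k^4+z_k^4)\mathbf 1_\Omega]$ is bounded by an absolute constant. With \eqref{eq:sum}, this gives
\begin{equation}\label{eq:small}
\sum_k\frac{1+g_k^4+z_k^4}{\mu_k}\to_p0,\qquad\max_k\frac{|g_k|+|z_k|}{\sqrt{\mu_k}}\to_p0,\qquad\|g\|=O_p(\sqrt K).
\end{equation}
Since $g_k=\alpha^\top z$ for some $\alpha\in\mathcal U$ with $\|\alpha\|\le1$, we also have
\begin{equation}\label{eq:max}
\PP\bigl(\max_k|g_k|\ge0.9\sqrt t,\ \Omega\bigr)\le2Ke^{-0.81t/2.8}\le2Ke^{-t/4}\to0 .
\end{equation}

\noindent\emph{Linearization.} We have $\tilde v=v+B\hat u$, where $\hat u$ minimizes over $\mathcal U$ the convex function
\[
F(u)=\sum_k\{-N_k\log(1+u_k/\sqrt{\mu_k})+b_k\sqrt{\mu_k}\,u_k\}.
\]
Indeed, the linear term equals $\sum_in_{i\cdot}(ABu)_i$, which vanishes on $\mathcal U$. Differentiation gives
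\[
\partial_kF(g)-(g_k-z_k)=\frac{(b_k-1)g_k-(g_k-z_k)g_k/\sqrt{\mu_k}}{1+g_k/\sqrt{\mu_k}} .
\]
By \eqref{eq:small} and $\rho\|g\|\to_p0$, the vector of right sides has norm $o_p(1)$. Since $\Pi(g-z)=0$, we obtain $\zeta:=\|\Pi\nabla F(g)\|\to_p0$.

The Hessian of $F$ is diagonal, with entries $(b_k+z_k/\sqrt{\mu_k})/(1+u_k/\sqrt{\mu_k})^2$. With probability tending to one, they all exceed $1/2$ on the ball $\|u-g\|\le1$. For $u\in\mathcal U$ in this ball,
\[
F(u)\ge F(g)-\zeta\|u-g\|+\|u-g\|^2/4 .
\]
When $4\zeta<1$, convexity gives $\|\hat u-g\|\le4\zeta$. Thus $\|\hat u-g\|\to_p0$.

\medskip\noindent\emph{The two properties.} Put $\alpha=\Pi Bc/\|\Pi Bc\|$. The standardized contrast is $\alpha^\top\hat u=\alpha^\top z+o_p(1)$. The increments of $\alpha^\top z$ tend to zero uniformly, and its predictable variance tends to 1 in probability. The martingale central limit theorem \cite[Corollary 3.1]{HH} proves normality. Finally, $v_k/\mu_k\le1/n$, so \eqref{eq:small} and \eqref{eq:max} give
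\[
\max_k|\sqrt{\tilde v_k}-\sqrt{v_k}|\le(\tfrac12+o_p(1))\max_k|\hat u_k|/\sqrt n<\delta/2
\]
with probability tending to one. The values $\tilde v_k$ are then positive and distinct.\qed

\subsection*{Proof of Theorem~\ref{thm:sharp}}
Part (a) follows from Theorem~\ref{thm:finite}, because $T(m,s,K)=(\psi+o(1))\log m$.

For (b), the class grows as $\delta$ decreases, so assume $t=n\delta^2=(1-\varepsilon)\psi\log m$. Put $\omega=1/\log m$, and fix $0<\eta<\min(\sigma/3,\kappa/3,\varepsilon\psi/12)$. In the \emph{positive case}, meaning $s=m$ and $\beta>1$, require also $\eta<\beta-1$. All statements below are for large $m$. We construct three finite families of matrices with a common form, one for each term of $\psi$.

\medskip\noindent\emph{The common form.} In the positive case put $d=m$. Otherwise let $d$ be a power of two with $d=m^{\sigma-\eta+o(1)}$. In both cases
\[
m^{\sigma-\eta+o(1)}\le d\le s,\qquad d\delta^2\le m^{-\eta+o(1)}.
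\]
Divide the states into $\lfloor m/d\rfloor$ \emph{full} layers of size $d$, followed by layers whose sizes are the terms of the binary expansion of the remainder. Order the layers cyclically. Their number $R$ satisfies $m/d\le R\le(1+\omega)m/d$.

Mark $\lfloor\omega d\rfloor$ states in each full layer. There are $m^{1-o(1)}$ marked states whose next layer is full. Choose $h\le\lceil m^{1-\eta}\rceil$ of them to be \emph{active}. The row of an inactive state is uniform on the next layer. The row of an active state is supported on the next layer and gives probability $1/d$ to each marked state there. Its cells leading to the unmarked states there consist of at most $d/2+1$ \emph{test cells}, two \emph{fillers}, and remaining cells of value $\delta^2$.

The test cells of a row will have total mass $o(1)$. The first filler is $0.3$ unless stated otherwise. The second makes the row sum equal to 1, and is $0.7+o(1)$. Note that the uniform values have the form $2^j/d$ with $j\ge0$, and are $\delta$-separated from each other, from $0$, from $\delta^2$ and from the fillers. In the positive case there is one layer and all entries are positive.

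\medskip\noindent\emph{Visit counts.} The layer occupied at time $l$ is deterministic. Let the $U_l$, $l\ge1$, be independent and uniform on these layers. Attach to each active state an i.i.d.\ stream drawn from its row conditioned on the unmarked states; such representations go back to \cite{Bil}. Set $X_l=U_l$, unless $X_{l-1}$ is active and $U_l$ is unmarked. In that case let $X_l$ be the next unused term in the stream of $X_{l-1}$. This generates the chain. Moreover, $X_l$ is marked exactly when $U_l$ is, and then $X_l=U_l$.

For every state $i$,
\[
n_{i\cdot}\ge\#\{2\le l\le N-1:\ U_l=i,\ U_{l-1}\text{ is unmarked}\}.
\]
The right side has mean at least $\frac{1-\omega}{1+\omega}\frac Nm-3\ge(1+\omega)n$. Its terms with even $l$ are independent, as are those with odd $l$. For active $i$ we also have $n_{i\cdot}\le1+\#\{l\le N:U_l=i\}$, and this bound has mean at most $N/m+2$. By Chernoff's inequality, outside an event of probability $O(me^{-c_1\omega^2n})=o(1/m)$, with $c_1>0$ absolute, we have $n_{\min}\ge n$ and no active state is visited more than $(1+5\omega)n$ times.

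\medskip\noindent\emph{Reduction to Poisson counts.} Let $n'=(1+8\omega)n$. Suppose that we observe independent $Y_a\sim\operatorname{Poisson}(n'p_a)$ for the cells leading from active states to unmarked states. Listing the outcomes of a row in random order produces an initial segment of its stream. The length of that segment is Poisson with mean at least $(1+6\omega)n$, so all lengths exceed $(1+5\omega)n$ with probability $1-o(1)$. Thus the trajectory can be simulated from $Y$, up to total variation $o(1)$, without knowing which member of the family is true. It suffices to prove impossibility given $Y$.

In each family below, at most two members share a pattern. Under the uniform prior, a pattern estimator with success probability $u$ therefore identifies the member with probability at least $u/2$. Maximum likelihood is the Bayes rule for identifying the member. It is thus enough to prove the following claim: uniformly over the true member, with probability tending to one, another member has strictly larger likelihood.

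Changing one cell from its true value $p$ to $q$ adds $\Lambda=Y\log(q/p)-n'(q-p)$ to the log-likelihood. Suppose that $\mu=n'p$ is at least a fixed positive power of $m$, and that $|\sqrt q-\sqrt p|=(\theta+o(1))\delta$ with $\theta>0$ fixed. With $Z=(Y-\mu)/\sqrt\mu$ and $\Delta=2\sqrt{n'}(\sqrt q-\sqrt p)$, Taylor expansion gives
\[
\Lambda=(1+o(1))\Delta Z-\Delta^2/2+o(1),\qquad\Delta^2=(4+o(1))\theta^2t,
\]
where the error terms are deterministic. Stirling's formula gives $\PP(\pm Z>x)=\exp\{-(1+o(1))x^2/2\}$ for $x\asymp\sqrt{\log m}$. Consequently
\begin{equation}\label{eq:flip}
\PP(\Lambda>1)=\exp\{-(1+o(1))\theta^2t/2\}.
\end{equation}
Call the change \emph{favorable} if $\Lambda>1$.

\medskip\noindent\emph{Family 1: $\psi=1+2\sigma$.} Put $\sqrt{y_0}=m^{\eta/4}\delta$ and $\sqrt{y_1}=\sqrt{y_0}+\delta$. Then $\delta^2\ll y_0<y_1\ll1/d$ and $n'y_0\ge m^{\eta/2}$. Take $h=\lceil m^{1-\eta}\rceil$ and $r=\lfloor d/4\rfloor$. Each active row has $2r+1$ test cells. An arbitrary set of $r$ of them equal $y_1$, and the rest equal $y_0$. These matrices are $\delta$-separated and have $O(\log m)$ distinct values, so they belong to $\mathcal P$. The pattern determines the member.

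By \eqref{eq:flip}, switching a test cell to the other value is favorable with probability at least some $\xi=e^{-(1+o(1))t/2}$. A given row has favorable switches in both directions with probability at least $\frac14\min(1,r\xi)^2$. Making both switches yields a member with larger likelihood. The rows are independent, and $h\min(1,r\xi)^2\to\infty$ because $(1-\varepsilon)\psi<1+2\sigma-3\eta$. This proves the claim.

\medskip\noindent\emph{Family 2: $\psi=2\sigma+2\min(1,\kappa)$.} Keep $y_0,y_1,r$, and take $h=\lceil m^{\min(1,\kappa)-\eta}\rceil$. In each active row, allow either $r$ or $r+1$ test cells to equal $y_1$. Give the $j$th active row the first filler $0.3+4j\delta$. This is $0.3+o(1)$, since $\kappa\le\beta/2$. As $y_1-y_0=o(\delta)$, fillers in different rows differ by at least $3\delta$, so their square roots differ by at least $\delta$. There are $2h+O(\log m)\le K$ values, and the family lies in $\mathcal P$. The pattern determines the member up to a global exchange of $y_0$ and $y_1$.

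In each active row, at least $r$ single switches lead to another member once the second filler is adjusted. The adjustment is the same for all of them. Its contribution $\Lambda$ is independent of the test counts, and has mean and variance $O(n(y_1-y_0)^2)=O(ty_0)=o(1)$. It thus exceeds $-1$ with probability at least $1/2$. Each row therefore yields a member with larger likelihood with probability at least $\frac14\min(1,r\xi)$. Finally, $h\min(1,r\xi)\to\infty$ because $(1-\varepsilon)\psi/2<\min(1,\kappa)+\sigma-2\eta$.

\medskip\noindent\emph{Family 3: $\psi=4\kappa$.} Take $h=\lceil m^{\min(1,\kappa)-\eta}\rceil$, and give each active row $g=2\lceil m^{\kappa-1-2\eta}\rceil$ pairs of test cells. Since $\kappa\le1+\sigma$, we have $g=o(d)$. The number $G=gh$ of pairs satisfies
\[
m^{\kappa-3\eta}\le G\le m^{\kappa-\eta+o(1)},\qquad gG^2\delta^2\le m^{-2\eta+o(1)}.
\]
The last bound uses $\max(2\kappa,3\kappa-1)\le\beta$.

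Choose $y=2^j/d$, $j\in\mathbb Z$, with $(100G\delta)^2\le y<2(100G\delta)^2$, and put $u_k=y(1.2+0.6k/G)$ for $1\le k\le G$. Pair $k$ takes either the values $(u_k,u_k)$ or the values $(u_k-x_k,u_k+x_k)$, where $\sqrt{u_k+x_k}-\sqrt{u_k-x_k}=\delta$. All $2^G$ choices are allowed, and their patterns are distinct. Place pairs $k$ and $G+1-k$ in the same row. All active rows then have the same test mass $O(gy)=o(1)$, and hence the same fillers.

The numbers $\sqrt{u_k}$ are at least $20\delta$ apart, and at least $7\delta$ from $\sqrt y$ and $\sqrt{2y}$. Splitting a pair moves its square roots by at most $\delta$. No uniform value lies in $(y,2y)$. The matrices are therefore $\delta$-separated, with at most $2G+O(\log m)\le K$ values.

Switching a pair changes two cells, and \eqref{eq:flip} applies to each with $\theta=1/2$. Both changes are favorable with probability $e^{-(1+o(1))t/4}$, independently across pairs. Since $(1-\varepsilon)\psi/4<\kappa-3\eta$, we have $Ge^{-(1+o(1))t/4}\to\infty$. This proves the claim in the last case.\qed

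\subsection*{Proof of Theorem~\ref{thm:tune}}
As a function of $\log x$, $T_x$ is nondecreasing and 3-Lipschitz. Also $T_x>2$ and $t_x>28$. For $x\ge e^2$, $t_x$ is therefore nondecreasing and 27-Lipschitz in $\log x$, so $t_x/x$ is decreasing.

Write $x_j=e^{\sqrt j}$, and let $j_0$ be the largest index with $x_{j_0}\le n$. Then $j_0\to\infty$ and $x_{j_0}/n\to1$. Eventually, for all $j\ge j_0$,
\[
\delta_j^2:=t_{x_j}/x_j\le t_n/x_{j_0}\le\delta^2 .
\]
Theorem~\ref{thm:finite} thus applies with the inputs $(x_j,\delta_j)$, and $T\le T_{x_j}$ by \eqref{eq:pack}. Put $y_j=T_{x_j}+\log x_j\ge\sqrt j$, so that $t_{x_j}\le25y_j$. The probability that $\hat n=x_j$ and the procedure fails is at most $75(25y_j)^3y_j^{-6}=O(j^{-3/2})$. The total failure probability is at most $\PP(n_{\min}<n)+O(j_0^{-1/2})\to0$.

The analysis of $\hat P^{\rm or}$ in the proof of Theorem~\ref{thm:clt} used only separation, \eqref{eq:visits} with $\nu_i\ge n$, and $Ke^{-n\delta^2/4}\to0$. These hold here, which proves the last assertion.\qed

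\end{document}
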